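# A Short Proof of Consistency for Non-convex RKDE Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reweighting iteration for a robust kernel density estimator with a particular non-convex loss, started at the standard kernel density estimator. The sampling density is bounded, and the kernel is a radial, positive semidefinite probability density. We prove that each fixed iterate converges in probability, in $L^2$ and in $L^1$, to its infinite-sample counterpart whenever $\sigma\to0$ and $n\sigma^d\to\infty$. This bandwidth condition is already necessary for the zeroth iterate. The proof is a single elementary induction on the weights.

## 1 Introduction

The robust kernel density estimator (RKDE) of Kim and Scott [6] is a weighted kernel density estimator (KDE) computed by iterative reweighting. Vandermeulen and Scott showed that, for a class of losses, it converges to the sampling density [8]. They also constructed a different robust estimator that converges to a transformed density [9].

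The manuscript [1] treats a non-convex loss. Its Theorem 1 asserts that the $m$-th iterate converges to the $m$-th iterate of an explicit map on densities. The argument there is unfinished in places, and we know of no other proof. It introduces an intermediate smoothed iteration, splits the error into three terms, and runs a separate induction for each. It also needs a bound on the norm of an empirical covariance operator.

We give a complete proof with one induction, no intermediate iteration, and no operator norm bound. Let $A$ be the kernel matrix divided by $n$, and let $v$ be the error in the weights. Symmetry gives
$$\|Av\|^2\le\|v\|\,\|A^2v\|.$$
So a small error stays small provided $A^2v$ is merely bounded. Each new weight vector is at most a multiple of $A$ applied to the previous one. It therefore suffices to bound powers of $A$ applied to the constant vector, which takes a few lines.

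Theorem 1 of [1] specifies neither its norm nor its bandwidth condition. We prove it in $L^2$ and $L^1$, the two norms in which [1] compares estimates with a limiting density. The supporting results in [1] assume $n\sigma^d\to\infty$ and, in places, $n\sigma^{2d}\to0$, apparently a misprint for $n\sigma^{2d}\to\infty$. We need only the first condition, so both readings are covered.

Several ingredients are borrowed. Induction in the empirical mean-square norm is used for graph neural networks in [4, 5]. Lemma 1 is a walk count, as in the moment method for random matrices. Lemma 2 is the usual bias–variance calculation with a leave-one-out step. Versions of Lemmas 3 and 4 appear in [1], in the proof of its Lemma 1 and in its Lemma 18. All four lemmas are proved here.

## 2 Basics

Let $X_1,\dots,X_n$ be iid with a bounded pdf $f$ on $\mathbb R^d$. Fix a Borel version with $0\le f\le M$ everywhere. Let
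$$k_\sigma(x,y)=k_\sigma(x-y)=\sigma^{-d}q(\|x-y\|_2/\sigma),$$
where $q(\|\cdot\|_2)$ is a pdf and $k_\sigma$ is positive semidefinite, with reproducing kernel Hilbert space $\mathcal H_\sigma$. Positive semidefiniteness gives $k_\sigma\le k_\sigma(0)$. Set
$$\varepsilon=\frac{k_\sigma(0)}{n}=\frac{q(0)}{n\sigma^d}>0 .$$

The KDE is $\bar f_{\sigma,n}=\frac1n\sum_i k_\sigma(\cdot,X_i)$. The two maps of [1] are
$$
R(g)=\frac{f\,\big(2g-\|g\|_{L^2}^2\big)^+}{\int f\,\big(2g-\|g\|_{L^2}^2\big)^+},
\qquad
R_{\sigma,n}(g)=\frac{\sum_i k_\sigma(\cdot,X_i)\big(2g(X_i)-\|g\|_{\mathcal H_\sigma}^2\big)^+}{\sum_i\big(2g(X_i)-\|g\|_{\mathcal H_\sigma}^2\big)^+}.
$$
Their zeroth powers are the identity.

For functions $u,v$ on $\mathbb R^d$, write
$$
Pu=\int uf,\qquad P_nu=\frac1n\sum_{i}u(X_i),\qquad \langle u,v\rangle_n=P_n(uv),\qquad \|u\|_n^2=P_n(u^2),
$$
and let $\|u\|_\infty=\sup|u|$. Define
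$$Au=\frac1n\sum_{i}u(X_i)\,k_\sigma(\cdot,X_i).$$
The linear map $A$ preserves pointwise order and is symmetric for $\langle\cdot,\cdot\rangle_n$. The reproducing property gives $\|Au\|_{\mathcal H_\sigma}^2=\langle u,Au\rangle_n$.

In this notation the iterates are
$$f_m:=R^m(f)=fw_m,\qquad \hat f_m:=R^m_{\sigma,n}(\bar f_{\sigma,n})=A\hat w_m,$$
where $w_0=\hat w_0=1$ and
$$
\begin{aligned}
c_m&=P(w_mf_m), & u_m&=(2f_m-c_m)^+, & w_{m+1}&=u_m/Pu_m,\\
\hat c_m&=P_n(\hat w_m\hat f_m), & \hat u_m&=(2\hat f_m-\hat c_m)^+, & \hat w_{m+1}&=\hat u_m/P_n\hat u_m .
\end{aligned}
$$
By Lemma 4, the denominators are positive, $f_m$ and $\hat f_m$ are pdfs, and $w_m,f_m,u_m$ are bounded. These last three functions are nonrandom and do not depend on $n$ or $\sigma$.

We use two standard facts about $g\in L^2$. Young's inequality gives $\|k_\sigma*g\|_{L^2}\le\|g\|_{L^2}$, and $k_\sigma*g\to g$ in $L^2$ as $\sigma\to0$ [3, Theorems 8.7 and 8.14]. We write $O_p(1)$ for a sequence that is bounded in probability.

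## 3 Main Results

**Theorem 1.** *Let $f$ and $k_\sigma$ be as in Section 2. Let $n\to\infty$ and $\sigma=\sigma_n\to0$ with $n\sigma^d\to\infty$. Then for every fixed $m\ge0$,*
$$\big\|R^m_{\sigma,n}(\bar f_{\sigma,n})-R^m(f)\big\|\xrightarrow{p}0$$
*in both the $L^2$ and the $L^1$ norm.*

*Proof of Theorem 1.* We show by induction on $m$ that
$$
\|\hat w_m-w_m\|_n\xrightarrow{p}0
\qquad\text{and}\qquad
\|A^\ell\hat w_m\|_n=O_p(1)\ \text{ for every }\ell\ge0. \tag{1}
$$
For $m=0$ the first claim is trivial and the second is Lemma 1. Suppose (1) holds for $m$.

*The densities converge.* Let $v=\hat w_m-w_m$. Since $|A^2v|\le A^2\hat w_m+\|w_m\|_\infty A^21$, Lemma 1 and (1) give $\|A^2v\|_n=O_p(1)$. By symmetry of $A$, Lemma 3, and Cauchy–Schwarz,
$$
\begin{aligned}
\|Av\|_n^2&=\langle v,A^2v\rangle_n\le\|v\|_n\|A^2v\|_n\xrightarrow{p}0,\\
\|Av\|_{L^2}^2&\le\langle v,Av\rangle_n\le\|v\|_n\|Av\|_n\xrightarrow{p}0.
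\end{aligned}
$$
Now $\hat f_m-f_m=Av+(Aw_m-fw_m)$, and Lemma 2 sends the last term to zero in both norms. Hence
$$\|\hat f_m-f_m\|_n\xrightarrow{p}0,\qquad\|\hat f_m-f_m\|_{L^2}\xrightarrow{p}0.\tag{2}$$

*The next weights converge.* By (1), (2), and Cauchy–Schwarz, $\hat c_m-P_n(w_mf_m)\xrightarrow{p}0$. The law of large numbers then gives $\hat c_m\xrightarrow{p}c_m$. Since $t\mapsto t^+$ is 1-Lipschitz,
$$\|\hat u_m-u_m\|_n\le2\|\hat f_m-f_m\|_n+|\hat c_m-c_m|\xrightarrow{p}0 .$$
Together with the law of large numbers, this gives $P_n\hat u_m\xrightarrow{p}Pu_m>0$. Dividing yields $\|\hat w_{m+1}-w_{m+1}\|_n\xrightarrow{p}0$. Moreover $0\le\hat u_m\le2A\hat w_m$, so
$$\|A^\ell\hat w_{m+1}\|_n\le\frac{2\,\|A^{\ell+1}\hat w_m\|_n}{P_n\hat u_m}=O_p(1).$$
This closes the induction, and (2) is the $L^2$ assertion.

The $L^1$ assertion follows by Scheffé's argument. Both functions are pdfs, so for any ball $B$ of volume $|B|$,
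$$
\|\hat f_m-f_m\|_{L^1}=2\int(f_m-\hat f_m)^+\le2|B|^{1/2}\|\hat f_m-f_m\|_{L^2}+2\int_{B^c}f_m. \tag{3}
$$
Choose $B$ to make the last term small, and apply (2). $\square$

The following remarks are not used in the proof.

**Remark 1.** The bandwidth condition cannot be weakened. Devroye [2] proved that if a KDE whose kernel is a pdf converges to $f$ in $L^1$ in probability, then $\sigma\to0$ and $n\sigma^d\to\infty$. This is the case $m=0$, and (3) extends the necessity to $L^2$.

**Remark 2.** An operator norm bound such as Proposition 4 of [1] cannot hold over this whole range of bandwidths. Take the Gaussian kernel, $f$ uniform on $[0,1]^d$, and $\sigma^{-1}=\lfloor(n/\log\log n)^{1/d}\rfloor$. Divide the cube into $N=\sigma^{-d}\le n$ cells of side $\sigma$. When $N$ balls fall independently and uniformly into $N$ bins, the maximum load is $(1+o(1))\log N/\log\log N$ with probability tending to one [7]. If $u$ is the indicator of the fullest cell, then with probability tending to one
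$$\frac{\langle u,Au\rangle_n}{\|u\|_n^2}\ge C_d\,\frac{\log n}{(\log\log n)^2}\to\infty$$
for a constant $C_d>0$. Theorem 1 still applies, because $n\sigma^d\sim\log\log n$.

## 4 Auxiliary Results

Limits in this section are taken as in Theorem 1, so $\sigma\to0$ and $\varepsilon\to0$.

**Lemma 1.** *For every fixed $\ell\ge0$, we have $\mathbb E\|A^\ell1\|_n^2\le(M+2\ell\varepsilon)^{2\ell}$. In particular, $\|A^\ell1\|_n=O_p(1)$.*

*Proof of Lemma 1.* Put
$$
W_t=\mathbb E\langle1,A^t1\rangle_n=\frac1{n^{t+1}}\sum_{i_0,\dots,i_t=1}^n\mathbb E\prod_{s=1}^tk_\sigma(X_{i_{s-1}},X_{i_s}).
$$
Then $W_0=1$, and $\mathbb E\|A^\ell1\|_n^2=W_{2\ell}$ by symmetry.

For $t\ge1$, fix $i_0,\dots,i_{t-1}$ and condition on the samples with those indices. If $i_t$ is a new index, the last factor has conditional mean $(k_\sigma*f)(X_{i_{t-1}})\le M$. For each of the at most $t$ other values of $i_t$, that factor is at most $n\varepsilon$. Averaging over $i_t$ gives $W_t\le(M+t\varepsilon)W_{t-1}$, which proves the bound. Markov's inequality gives the last claim. $\square$

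**Lemma 2.** *If $w$ is a fixed bounded Borel function, then $\mathbb E\|Aw-fw\|_{L^2}^2\to0$ and $\mathbb E\|Aw-fw\|_n^2\to0$.*

*Proof of Lemma 2.* Let $b=\|w\|_\infty$. The value $Aw(x)$ is an average of $n$ iid terms, with mean $(k_\sigma*(fw))(x)$. Since $k_\sigma^2\le n\varepsilon k_\sigma$, its variance is at most $\varepsilon b^2(k_\sigma*f)(x)$. Integrating over $x$ and using $fw\in L^2$,
$$\mathbb E\|Aw-fw\|_{L^2}^2\le\varepsilon b^2+\|k_\sigma*(fw)-fw\|_{L^2}^2\to0 .$$

Next, form $A'$ from $A$ by replacing $X_1$ with an independent copy. Then $|Aw-A'w|\le2\varepsilon b$ everywhere. The function $A'w$ is independent of $X_1$ and has the same law as $Aw$. By exchangeability and $f\le M$,
$$
\begin{aligned}
\mathbb E\|Aw-fw\|_n^2&=\mathbb E\big[(Aw-fw)(X_1)^2\big]\\
&\le8\varepsilon^2b^2+2\,\mathbb E\int(A'w-fw)^2f\\
&\le8\varepsilon^2b^2+2M\,\mathbb E\|Aw-fw\|_{L^2}^2\to0.\qquad\square
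\end{aligned}
$$

**Lemma 3.** *For every $u$, we have $\|Au\|_{L^2}^2\le\|Au\|_{\mathcal H_\sigma}^2=\langle u,Au\rangle_n$.*

*Proof of Lemma 3.* Let $g=Au$, which lies in $\mathcal H_\sigma\cap L^1\cap L^2$. Every $\varphi\in\mathcal H_\sigma$ satisfies $\|\varphi\|_\infty\le k_\sigma(0)^{1/2}\|\varphi\|_{\mathcal H_\sigma}$, and is measurable as a uniform limit of finite kernel sums. So $\varphi\mapsto\int\varphi g$ is a bounded functional, represented by some $h\in\mathcal H_\sigma$. Taking $\varphi=k_\sigma(\cdot,x)$ shows that $h=k_\sigma*g$. By Cauchy–Schwarz and Young's inequality,
$$
0\le\|g-h\|_{\mathcal H_\sigma}^2=\|g\|_{\mathcal H_\sigma}^2-2\int g^2+\int g\,(k_\sigma*g)\le\|g\|_{\mathcal H_\sigma}^2-\|g\|_{L^2}^2.\qquad\square
$$

## A Proof That the Iterates Exist

**Lemma 4.** *For every $m\ge0$ and every sample, the weights $w_m,\hat w_m$ are well defined and nonnegative, with $Pw_m=P_n\hat w_m=1$. The functions $f_m,\hat f_m$ are pdfs, the functions $w_m,f_m,u_m$ are bounded, and $Pu_m$ and $P_n\hat u_m$ are positive.*

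*Proof of Lemma 4.* Suppose $w_m$ and $\hat w_m$ are nonnegative, $Pw_m=P_n\hat w_m=1$, and $w_m$ is bounded. This holds for $m=0$.

Then $f_m$ and $\hat f_m$ are pdfs, $f_m$ is bounded, and $0<c_m=\|f_m\|_{L^2}^2<\infty$. Keeping only the diagonal terms of $\langle\hat w_m,A\hat w_m\rangle_n$ gives $\hat c_m\ge\varepsilon\|\hat w_m\|_n^2>0$. Since $t^+\ge t$,
$$P(w_mu_m)\ge2c_m-c_m>0,\qquad P_n(\hat w_m\hat u_m)\ge2\hat c_m-\hat c_m>0 .$$
Hence $Pu_m>0$ and $P_n\hat u_m>0$. Finally, $0\le u_m\le2f_m$ is bounded, so the supposition holds for $m+1$. $\square$
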